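# For Small Risks, Iterating Buys One Moment at a Time: Early Stopping in Prediction-Driven Allocation

Claude

*Autonomous unpublished manuscript*

*Maximum-Entropy Plateaus and the Collapse of the Likelihood Fit*

**Abstract.** A short record of warnings and failures fits many risk distributions, so a planner's intervention date depends on which one the fitting algorithm returns. AlHamidi et al. observed that early-stopped expectation–maximization (EM) picks better dates than nonparametric maximum likelihood (NPMLE). We analyze both when the record length is fixed, risks are of order $\epsilon\to0$ with a limiting shape of infinite support, and the sample size $N$ and iteration count are noncritical powers of $1/\epsilon$ above the first.

The $j$th risk moment costs $\epsilon^{-\kappa_j}$ individuals to estimate, with explicit $\kappa_j$, and the same exponents govern iterations. Between consecutive thresholds, and for $o(N)$ iterations, EM from any continuous positive density converges in total variation to the generalized maximum-entropy shape for the moments reached so far. If the sample is too small to contain the rarest records, EM leaves its last plateau at a sharp exponent and collapses, along with every NPMLE, onto a Gaussian quadrature rule. For ordinary binomial mixtures, our results cover all noncritical exponents above one.

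In a further limit of scarce budgets and low cumulative incidence, this collapse drives relative timing regret to one for a class of shapes containing all finite gamma mixtures. Early stopping on the same data drives it to zero.

## 1. Introduction

An agency with few preventive treatments can use them now or wait until warnings show who needs them [2]. The right date depends on the distribution of risk. Suppose the agency estimates that distribution from two periods of records. Most people show no event, a few show one, and almost nobody shows three. Many distributions fit such data, and they can recommend very different dates.

AlHamidi, Khanbayov, Serpedin and Kurban [1] proved that $\tau$ periods identify exactly $2\tau-1$ moments. Their experiments also found an effect that identification theory does not explain. With the same data and likelihood, EM stopped after 55 iterations had about one twentieth of the mean squared regret of NPMLE at $N=10^3$. Further fitting tended to lower the third moment and move the recommended date earlier. They give no theory of the effect and leave open whether it extends beyond their benchmark.

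We ask: *which distribution does EM hold after $n$ iterations, and what does that choice cost the planner?* We answer this question when risks are small. The results concern the actual discrete iteration on sampled data, started from a density that does not depend on the scale of the risks.

> For small risks, early-stopped EM fits moments in order and fills in the rest by maximum entropy. When the rarest records are missing, further fitting replaces that choice by the finitely supported distribution with the smallest possible next moment.

Under the scaling assumptions of Section 3, we prove the following.

1. **The cost of each moment.** We find the exact sample-size exponent of every identified moment. Attrition makes roughly the upper half of them more expensive (Proposition 1).

2. **The path of EM.** The same exponents separate a sequence of maximum-entropy plateaus (Theorem 2). When the rarest records are missing, we locate the end of the last plateau and identify the limit beyond it (Theorem 3).

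3. **A full separation in welfare.** In that sampling regime, with scarce budgets and low cumulative incidence, early stopping has regret near zero for all shapes with a regular light tail. If the tail index is positive, NPMLE and its bootstrap variants have regret near one (Theorem 4).

## 2. Related work

**Identification and allocation timing.** Shirali, Procaccia and Abebe [2] introduced the allocation model with a known risk distribution. AlHamidi et al. [1] characterized its identified moments and proved a regret floor. We study how estimators choose among the distributions that the data cannot separate.

**Mixture likelihoods and early stopping.** Lindsay [3] and Wood [4] developed the geometry of NPMLE, and quadrature is a classical moment estimator for mixtures [5]. Pouchol and Verdier [6] showed that EM has sparse limit points when the data cannot be fitted exactly. Early stopping has long been used for smoothing [7] and remains under study [8]. Entropic mirror descent and related multiplicative schemes are known to select an entropy projection at convergence [11]; Hernández [12] states this for binomial mixtures. That argument keeps the log-density in the span of the kernels, which EM does not do. It also does not describe intermediate iterates.

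**Moments fitted in sequence.** The closest conceptual precedents are Katsevich and Bandeira [9] and Fan, Sun, Wang and Wu [10]. They showed that Gaussian mixture likelihoods at low signal-to-noise ratio separate into successive moment-matching problems. Katsevich and Bandeira raise the nonparametric setting as a further direction. We treat Bernoulli records, where we prove a global theorem about the nonparametric iterates and determine the part of the distribution that the fitted moments leave free. Our proof builds on the EM inequality of Csiszár and Tusnády [13].

## 3. Problem Setup

**Records.** Each of $N$ independent individuals has a risk $p\sim\mathcal P_\epsilon$ on $[0,1]$ and generates independent Bernoulli$(p)$ draws. Write $q=1-p$ and fix $D\ge2$. We treat two designs.

- In the *attrition design* of [1], draws alternate between warning and failure, starting with a warning draw. The record ends at the first failure or after $D$ draws. The theoretical window of [1] is $D=2\tau-1$, and its main likelihood experiments use $D=2\tau$.
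- In the *binomial design*, all $D$ draws are observed.

A record $c$ is a binary string with $i_c$ ones, called events. Its kernel is $k_c(p)=p^{i_c}q^{|c|-i_c}$. The largest possible number of events is $I=\lfloor D/2\rfloor+1$ under attrition and $I=D$ in the binomial design.

**Estimators.** Let $\hat f_c$ be the empirical record frequencies. For a distribution $w$, put $f_c(w)=\int k_c\,dw$ and

$$
r_c(w)=\frac{\hat f_c}{f_c(w)},\qquad
\ell(w)=\sum_c\hat f_c\log r_c(w),\qquad
g_w=\sum_c r_c(w)k_c, \tag{1}
$$

where unobserved records contribute zero. An NPMLE is any minimizer of $\ell$. EM is the iteration $w_{n+1}=g_{w_n}w_n$, started from a fixed continuous, strictly positive density $w_0$ on $[0,1]$. Merging records with equal kernels, as in [1], changes neither procedure.

**Small risks.** The *shape* of a distribution is the law of $x=p/\epsilon$. We use the same symbol for a distribution and its shape. Moments $\mu_j(\cdot)$, differential entropy $H(\cdot)$ and weak limits refer to the $x$-scale.

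We assume throughout that $\mathcal P_\epsilon$ converges weakly to a shape $\pi$ with infinite support, and that

$$\mu_j(\mathcal P_\epsilon)\to\mu_j:=\mu_j(\pi)<\infty\qquad(j\le D).$$

For example, $\mathrm{Beta}(\alpha,1/\epsilon)$ has a gamma limit. The family $\mathrm{Beta}(1,1/\epsilon)$, which supplies three of the five benchmark populations in [1], has an exponential limit. Sample sizes and iteration counts satisfy

$$N=\epsilon^{-b+o(1)},\qquad n=\epsilon^{-a+o(1)},\qquad a,b>1.$$

Limits are taken as $\epsilon\to0$, and limits of fitted distributions hold in probability.

**Decisions.** At date $t\in\{1,\dots,T-1\}$, a person of risk $p$ is active with $k$ warnings with probability $\binom tkp^kq^{2t-k-1}$. Treating that person yields benefit $1-q^{T-t}$. Welfare $W^t(w)$ is the largest total benefit obtainable by treating fractions of these warning cohorts with total mass at most $\beta\in(0,1)$. It is attained by treating cohorts in descending warning order [1].

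As in [1], a fitted $w$ recommends a maximizer $\hat t$ of $W^t(w)$ for a future population. Its relative regret is

$$R=1-\frac{W^{\hat t}(\mathcal P_\epsilon)}{\max_tW^t(\mathcal P_\epsilon)}.$$

## 4. Iteration and the Choice of a Risk Distribution

All proofs are in Appendix A.

### 4.1 What each moment costs.

For $0\le j\le D$, let $\iota_j=\min\{j,D+2-j\}$ under attrition and $\iota_j=j$ in the binomial design. Define

$$
\kappa_j=2j-\iota_j=
\begin{cases}\max\{j,\,3j-D-2\}&\text{attrition},\\ j&\text{binomial},\end{cases}
\qquad \kappa_{D+1}=\infty. \tag{2}
$$

These exponents increase strictly, and $\kappa_j=j$ for $j\le I$. We call them *critical*.

**Proposition 1 (Moment costs).** *Let $\kappa_J<b<\kappa_{J+1}$. Then $\mathbb E[p^j]$ can be estimated with vanishing relative error for each $j\le J$. Conversely, let $\pi'$ have infinite support, $D$ finite moments, and the same first $J$ moments as $\pi$. There are populations $\mathcal P'_\epsilon$ satisfying our assumptions with limit $\pi'$ such that the total variation distance between the two sample laws tends to zero.*

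For $\tau=3$ in the theoretical window, the five identified moments have exponents $1,2,3,5,8$. The last two are visible only through differences between the frequencies of more common records.

### 4.2 What early stopping selects.

Let $\mathcal C_J$ be the set of laws $G$ on $[0,\infty)$ with

$$\mu_j(G)=\mu_j\quad(j<J),\qquad \mu_J(G)\le\mu_J.$$

The *generalized maximum-entropy shape* $G_J$ is the unique maximizer of $H$ on $\mathcal C_J$ (Lemma 6). The inequality is a standard relaxation [14]. It is needed because a vanishing mass can carry part of the last moment to infinity. For example, $G_1$ is exponential with mean $\mu_1$, and $G_2=G_1$ whenever $\mu_2\ge2\mu_1^2$.

**Theorem 2 (Maximum-entropy plateaus).** *In either design, let $1\le J\le D$, $\kappa_J<a<\kappa_{J+1}$ and $n=o(N)$. Then*

$$\mathrm{TV}(w_n,G_J)\to0.$$

The limit does not depend on the initialization. Iterations and individuals also buy moments at the same exponents. In particular, $n=\lfloor N/\log N\rfloor$ reaches the plateau for all the moments that can be estimated, for every noncritical $b$ and without knowledge of $\epsilon$.

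The main difficulty is that each update adds the logarithm of a polynomial to $\log w_n$, and that the number of updates diverges. We show that the accumulated nonlinearity is negligible in the relevant entropy comparison. This gives an inequality between the remaining divergence and the past likelihood residuals, which a Lyapunov argument turns into convergence.

### 4.3 What further fitting does.

We use the following classical fact [15]. Every interior moment vector $(\mu_0,\dots,\mu_J)$ on $[0,\infty)$ has a unique representing measure with $\lceil J/2\rceil$ positive nodes, together with a node at zero when $J$ is even. Its nodes and weights depend continuously on the moments. This is the Gauss or Gauss–Radau quadrature rule, denoted $Q_J$ for the moments of $\pi$.

Its *nodal polynomial* is monic of degree $J+1$, with a double root at each positive node and a simple root at zero when $J$ is even. This polynomial is nonnegative on $[0,\infty)$. Hence $Q_J$ has the smallest $(J+1)$st moment among laws with these first $J$ moments.

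**Theorem 3 (The end of the last plateau).** *The following hold in either design.*

*(a) If $J<b<J+1\le I$ and $J<a<J+1$, then $\mathrm{TV}(w_n,G_J)\to0$, even when $n$ exceeds $N$.*

*(b) If $J<b<J+1\le I$ and $a>J+1$, then $w_n\to Q_J$ weakly. For such $b$, the same limit holds for every estimator with $\ell(w)\le\min\ell+o(\epsilon^{J+1})$, including every NPMLE.*

*(c) If $a,b>\kappa_D$, then $\mathrm{TV}(w_n,G_D)\to0$.*

In (a) and (b), no record with $J+1$ events is likely to be observed. The likelihood therefore rewards any reduction of the $(J+1)$st moment. The reward is of order $\epsilon^{J+1}$, and EM needs about $\epsilon^{-(J+1)}$ steps to respond to it.

**Table 1. Limit shapes at noncritical exponents $a,b>1$.** Here $J(a)=\max\{j:\kappa_j<a\}$. In the binomial design $I=\kappa_D$, so the table is exhaustive.

| Sample exponent | Iteration exponent | Limit of $w_n$ |
|---|---|---|
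| $b<I$ | $a<\lceil b\rceil$ | $G_{\lfloor a\rfloor}$ |
| $b<I$ | $a>\lceil b\rceil$ | $Q_{\lfloor b\rfloor}$ |
| $I<b<\kappa_D$ | $a<b$ | $G_{J(a)}$ |
| $b>\kappa_D$ | any | $G_{J(a)}$ |

For example, take $\mathrm{Beta}(1,1/\epsilon)$, $D=4$ and $2<b<3$. For $1<a<3$ with $a\ne2$, EM returns the true exponential shape, whose third moment is $6$. For $a>3$ it returns $\frac12\delta_0+\frac12\delta_2$, whose third moment is $4$. This is the direction of change reported in [1].

### 4.4 Consequences for timing decisions.

Let $T=\lceil h/\epsilon\rceil$, so that $h>0$ measures cumulative incidence over the horizon. On the time scale $s=\epsilon t\in[0,h]$, the cohort kernels and treatment benefit become

$$
e^{-2sx}\frac{(sx)^k}{k!}\qquad\text{and}\qquad 1-e^{-(h-s)x}. \tag{3}
$$

Let $\mathcal W_G(s)$ be the resulting welfare for a shape $G$.

A shape has *tail index* $\theta\in[0,1]$ if all its moments are finite and $\mu_{k+1}(G)/\mu_k(G)\sim\xi k^\theta$ for some $\xi>0$. Bounded shapes other than $\delta_0$ have index $0$. Finite gamma mixtures have index $1$. A Weibull law with shape parameter $\alpha\ge1$ has index $1/\alpha$.

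Below, *early-stopped EM* means any choice of $n$ for which Theorem 2 or 3 gives a limit $G_J$. *Bagging* and *regret calibration* are the procedures of [1]. They average the welfare curves of a fixed number of bootstrap NPMLEs, with equal weights or with weights inverse to each curve's maximum.

**Theorem 4 (Timing regret).**

*(a) For every fixed $h$ and $\beta$, early-stopped EM satisfies*

$$R\le\frac{2\,\mathrm{TV}(\pi,G_J)}{\max_s\mathcal W_\pi(s)}+o_P(1).$$

*In particular, its regret vanishes when $\pi$ is exponential.*

*(b) Suppose $\pi$ has tail index $\theta\in[0,1]$, and let $\eta>0$. Fix any sufficiently large $L$, and set $\beta=e^{-L}$ and $h=L^{-2}$. With probability tending to one, early-stopped EM has $R\le\eta$. If also $\theta>0$ and $b<I$ is not an integer, then NPMLE, bagging and regret calibration all have $R\ge1-\eta$ with probability tending to one.*

The separation comes from the upper tail. A quadrature rule has a highest risk type. Once enough warnings have accumulated to isolate that type, waiting appears useless, and the planner acts far too early. A maximum-entropy shape has unbounded support and continues to value additional warnings.

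In regime (b), the single date $s=h/\log L$ is nearly optimal for each shape in the class. Thus NPMLE fails on a problem that is easy for these populations, and its loss is separate from the identification floor of [1].

## 5. Conclusion

For small risks, the stopping time of EM determines how many moments are fitted and how the remaining ambiguity is resolved. Early iterates resolve it by maximum entropy. When the rarest records are absent, late iterates resolve it by quadrature, which can forfeit almost all attainable welfare.

The results are asymptotic and use a continuum of risks. They give a mechanism consistent with the experiments of [1], but do not bound errors for its fixed grid or cover a high-risk subgroup of fixed mass. We do not treat critical exponents, or the attrition design with $I<b<\kappa_D$ beyond $o(N)$ iterations. We also do not claim that early stopping wins at every fixed budget and horizon.

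## Appendix A. Model details and proofs

Constants $C$ may change between lines. They do not depend on $\epsilon$ or on the iteration index. Inequalities are asserted for sufficiently small $\epsilon$. We write $\Pi_d$ for the polynomials of degree at most $d$.

### A.1 Record kernels and moment costs

Let $\phi_j=p^jq^{(\iota_j-2)_+}$ under attrition and $\phi_j=p^j$ in the binomial design. In both designs, $\phi_j=p^j$ for $j\le2$. Define

$$z_j(w)=\epsilon^{-j}\int\phi_j\,dw,\qquad V_i=\operatorname{span}\{k_c:i_c\ge i\}.$$

Our assumptions give $z_j(\mathcal P_\epsilon)\to\mu_j$ and $f_c(\mathcal P_\epsilon)\sim\mu_{i_c}\epsilon^{i_c}$.

**Lemma 5.** *For $0\le i\le I$, we have $V_i=\operatorname{span}\{\phi_j:\iota_j\ge i\}$.*

*Proof.* In the binomial design, $V_i=p^i\Pi_{D-i}$.

Under attrition, a record with at least $i\ge2$ events has at least $i-1$ warnings, so it has survived at least $i-2$ failure draws. With $d_i=i+(i-2)_+$, this gives

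$$V_i\subseteq p^iq^{(i-2)_+}\Pi_{D-d_i}.$$

For $1\le d\le D$, consider the length-$d$ prefix that shows every warning and, if $d$ is even, ends in failure. Its probability has degree exactly $d$ and is a sum of kernels with at least $\lfloor d/2\rfloor+1$ events. Also $1\in V_0$. Hence $V_i$ contains a polynomial of each degree from $d_i$ to $D$, and the inclusion is an equality.

The $\phi_j$ with $\iota_j\ge i$ lie in this space. There are $D-d_i+1$ of them, and they vanish to distinct orders at zero. ∎

Suppose that $z_j(w)=z_j(\mathcal P_\epsilon)$ for $0\le j\le J$ and that the other $z_j(w)$ are bounded. Since $j=(\iota_j+\kappa_j)/2$, expanding $k_c$ in the $\phi_j$ gives

$$
|f_c(w)-f_c(\mathcal P_\epsilon)|\le C\epsilon^{(i_c+\kappa_{J+1})/2}. \tag{4}
$$

**Tilting.** Suppose a fixed shape $G$ has at least $J+1$ support points in $[0,M)$. Multiply it on $[0,M]$ by $1+A(x)$, where $A\in\Pi_J$. Any prescribed $o(1)$ change in $(z_0,\dots,z_J)$, or in the moments of orders $0,\dots,J$, can be achieved with $A\to0$ uniformly on $[0,M]$. Indeed, the matrix of the linear system converges to the positive definite matrix $(\int_{[0,M]}x^{i+j}dG)_{i,j\le J}$. A similar polynomial correction is used in [1].

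**Proof of Proposition 1.** By Lemma 5, $\int\phi_j\,d\mathcal P_\epsilon$ has an unbiased linear estimator with variance at most $C\epsilon^{\iota_j}/N$. Its relative variance is at most $C/(N\epsilon^{\kappa_j})$, which vanishes for $j\le J$. Moreover, $\int\phi_j\,d\mathcal P_\epsilon\sim\mathbb E[p^j]$.

For the converse, restrict $\pi'$ to $[0,1/\epsilon]$ and tilt it to match $z_0,\dots,z_J$ of $\mathcal P_\epsilon$. By (4), the chi-squared divergence between the record laws is $O(\epsilon^{\kappa_{J+1}})$. The relative entropy between the sample laws is therefore $O(N\epsilon^{\kappa_{J+1}})=o(1)$. ∎

### A.2 Maximum-entropy shapes

Set $H=-\infty$ for laws without a density.

**Lemma 6.** *The maximizer $G_J$ exists and is unique. Its density is the exponential of a nonconstant polynomial with negative leading coefficient. For every $\eta>0$ there is a bounded, compactly supported density $v^*$ with moments $\mu_1,\dots,\mu_J$ such that*

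$$H(v^*)\ge H(G_J)-\eta,\qquad \mathrm{TV}(v^*,G_J)\le\eta.$$

*Proof.* The vector $\mu=(\mu_1,\dots,\mu_J)$ is interior to the moment space. Otherwise a nonzero nonnegative polynomial would integrate to zero under $\pi$, which has infinite support.

Moment vectors of bounded, compactly supported densities form a dense convex subset of the moment space. We can therefore fix finitely many such densities whose mixtures realize every vector near $\mu$. Call these mixtures *correctors*. Their entropies are uniformly bounded below.

*Existence and uniqueness.* The set $\mathcal C_J$ is convex and weakly compact. With the probability density $\varrho(x)=(1+x)^{-2}$,

$$H(G)=-\mathrm{KL}(G\|\varrho)+2\int\log(1+x)\,dG.$$

Thus $H$ is weakly upper semicontinuous on sets of laws with bounded mean. It is finite at a corrector and strictly concave where finite, so it has a unique maximizer.

*Form.* Suppose $G_J$ vanishes on a set $Z$ of positive measure. Using a corrector, choose a bounded, compactly supported $G\in\mathcal C_J$ with $G(Z)>0$. Then

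$$H((1-t)G_J+tG)\ge(1-t)H(G_J)+tH(G)+G(Z)\,t\log(1/t),$$

which exceeds $H(G_J)$ for small $t$. Hence $G_J>0$ almost everywhere.

Now perturb $G_J$ on $\{x\le M:1/M\le G_J(x)\le M\}$ by bounded functions orthogonal to $\Pi_J$. The first-order condition, for every $M$, gives $\log G_J\in\Pi_J$. Integrability gives the remaining assertions about this polynomial.

*Approximation.* Condition $G_J$ on $[0,M]$, and mix in the uniform law on $[M,M+1]$ with weight $(\mu_J-\mu_J(G_J))/M^J$. As $M\to\infty$, the moments tend to $\mu$ and the law tends to $G_J$ in total variation. By concavity, the limit inferior of its entropy is at least $H(G_J)$. Fix a small mixing weight, take $M$ large, and mix in a corrector with that weight to restore the moments exactly. Concavity gives the entropy bound. ∎

### A.3 What a good fit implies

By Chebyshev's and Markov's inequalities, the bounds

$$
|\hat f_c-f_c(\mathcal P_\epsilon)|\le C\epsilon^{i_c/2}N^{-1/2},\qquad \hat f_c\le C\epsilon^{i_c} \tag{5}
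$$

hold for all $c$ with probability arbitrarily close to one when $C$ is large. It therefore suffices to prove Theorems 2 and 3 along any deterministic sequence of samples satisfying (5).

Fix $J$, and write

$$\delta^2=N^{-1}+\epsilon^{\kappa_{J+1}},\qquad \rho^2=\rho(w)^2=\ell(w)+\delta^2.$$

Relative entropy dominates squared Hellinger distance, so

$$
\big|\sqrt{f_c(w)}-\sqrt{\hat f_c}\big|\le\rho. \tag{6}
$$

Together with (5), this gives, for each fixed $\phi\in V_i$,

$$
\Big|\int\phi\,d(w-\mathcal P_\epsilon)\Big|\le C(\epsilon^{i/2}\rho+\rho^2). \tag{7}
$$

Fix $p_0\in(0,1/2]$. Let $w^{\rm near}$ and $w^{\rm far}$ be the restrictions of $w$ to $p\le p_0$ and $p>p_0$. The far part needs separate treatment because high-risk individuals fail before producing long records.

**Lemma 7.** *Suppose $\rho^2=o(\epsilon^{\kappa_J})$.*

*(i) We have $z_j(w)\to\mu_j$ for $j\le J$, and every weak limit point of $w$ lies in $\mathcal C_J$.*

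*(ii) If $J<I$, then $\mu_j(w^{\rm near})\to\mu_j$ for $0\le j\le J$, and*

$$\int p^{J+1}dw^{\rm near}\le C\rho^2,\qquad
\int|\phi|\,dw^{\rm far}\le C\epsilon^{i/2}\rho\quad(\phi\in V_i\text{ fixed},\ i\le J).$$

*Proof.* By (7),

$$|z_j(w)-z_j(\mathcal P_\epsilon)|\le C(\epsilon^{-\kappa_j/2}\rho+\epsilon^{-j}\rho^2),$$

which vanishes for $j\le J$. In particular, the shapes have bounded mean and are tight.

Suppose $i\le J$ and $i<I$. Let $i'$ be the largest index with $\iota_{i'}\ge i$. Then $i'\ge I$, and $\phi_{i'}$ vanishes at $p=1$ to the smallest order possible in $V_i$. Thus every fixed $\phi\in V_i$ satisfies $|\phi|\le C\phi_{i'}$ on $(p_0,1]$. By (7),

$$\int|\phi|\,dw^{\rm far}\le C(\epsilon^I+\epsilon^{i/2}\rho)=o(\epsilon^i).$$

In particular, $z_i(w^{\rm far})\to0$.

If instead $I\le i<J$, then $\iota_{i+1}\le\iota_i$. Hence $\phi_i\le\phi_{i+1}/p_0$ on the far part, and $z_i(w^{\rm far})\le C\epsilon z_{i+1}(w)\to0$.

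On the near part, $\phi_J\asymp p^J$, so $\mu_J(w^{\rm near})$ is bounded. Also $\epsilon^{-j}\phi_j(\epsilon x)$ is at most $x^j$ and converges to it locally uniformly. Uniform integrability now gives the equalities defining $\mathcal C_J$, and Fatou's lemma gives the inequality. This proves (i).

If $J<I$, then $\epsilon^I\le\epsilon^{J+1}\le\rho^2$, which gives the far bound in (ii). Applying (7) to $\phi_{J+1}\in V_{J+1}$ gives the near bound. Finally, $|\phi_j-p^j|\le Cp^{j+1}$, so $\mu_j(w^{\rm near})=z_j(w^{\rm near})+o(1)\to\mu_j$ for $j\le J$. ∎

### A.4 The EM inequality

Write $g_m=g_{w_m}$, $\ell_m=\ell(w_m)$ and $\rho_m=\rho(w_m)$. For any $v$, let $\tilde v=g_vv$ be its EM update. An update never increases $\ell$ [16], so $\rho_m$ is nonincreasing. The next lemma is a form of the Csiszár–Tusnády inequality [13].

**Lemma 8.** *For every bounded density $v$,*

$$
g_v\log\frac{g_v}{g_m}\le\sum_{c:\hat f_c>0}k_c\,r_c(v)\log\frac{f_c(w_m)}{f_c(v)}, \tag{8}
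$$

$$
\mathrm{KL}(\tilde v\|w_m)-\mathrm{KL}(\tilde v\|w_{m+1})=\int\log g_m\,d\tilde v\ge\ell_m-\ell(v). \tag{9}
$$

*Consequently $\ell_m\le\ell(v)+\mathrm{KL}(\tilde v\|w_0)/(m+1)$. Moreover, $\ell_m\le\min\ell+C(\log m)/m$ for $m\ge2$.*

*Proof.* Inequality (8) is the log-sum inequality. Integrate it against $v$ and use $\int\log g_v\,d\tilde v=\mathrm{KL}(\tilde v\|v)\ge0$ to obtain (9). Summing (9) and using monotonicity gives the first consequence.

For the second, we use the smoothing argument of [17]. Let $v$ be the law of $(1-1/m)p+U/m$, where $p$ follows an NPMLE $\hat w$ and $U$ is independently uniform on $[0,1]$. Then $v\le m$ and

$$f_c(v)\ge\max\{(1-1/m)^Df_c(\hat w),\ m^{-D}/C\}.$$

Thus $\ell(v)\le\min\ell+C/m$ and $\tilde v\le Cm^{D+1}$. Apply the first consequence. ∎

### A.5 The plateaus

**Proof of Theorem 2.** Put $\Lambda=\log(1/\epsilon)$. The hypotheses give $n\delta^2\to0$.

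*Step 1: a comparison distribution.* Fix $\eta>0$ and take $v^*$ from Lemma 6, supported in $x\le M$. Tilt it to a distribution $v$ with $z_j(v)=z_j(\mathcal P_\epsilon)$ for $j\le J$. Then $f_c(v)\asymp\epsilon^{i_c}$. By (4) and (5),

$$\ell(\tilde v)\le\ell(v)\le\sum_c\frac{(\hat f_c-f_c(v))^2}{f_c(v)}\le C\delta^2.$$

On $p\le M\epsilon$ we have $k_c\le Cf_c(v)$, so $|g_v-1|\le C\sum_c|\hat f_c-f_c(v)|\to0$. Hence $\tilde v/v^*\to1$ uniformly on the support of $v^*$.

Let $K_m=\mathrm{KL}(\tilde v\|w_m)$. Then $K_0\le C\Lambda$, and Lemma 8 gives

$$
\rho_m^2\le\frac{C\Lambda}{m+1}+C\delta^2\quad(m\ge0),\qquad
\sum_{m\le n}\rho_m^2+\max_{m\le n}K_m\le C\Lambda. \tag{10}
$$

Choose $\kappa_J<a_0<a$ and set $n_0=\lceil\epsilon^{-a_0}\rceil$. For $n_0\le l\le n$, we use the identity

$$
K_l=H(w_l)-H(\tilde v)+\int\log w_0\,d(w_l-\tilde v)+\sum_{m<l}\int\log g_m\,d(w_l-\tilde v). \tag{11}
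$$

By (10), Lemma 7 applies along every choice of $l$ in this range. Upper semicontinuity gives $H(w_l)\le H(G_J)+o(1)$, uniformly in $l$. Both $w_l$ and $\tilde v$ concentrate at $p=0$, and $\log w_0$ is continuous. The terms before the sum in (11) therefore total at most $\eta+o(1)$.

*Step 2: the fitted probabilities are never much too small.* Let $c_0$ be the record with no event, and let $c_1$ have its only event in the first draw. Their kernels are $q^D$ and $pq^{D-1}$. Since $\ell_m\le\ell_0\le C$ and $\hat f_{c_0}\to1$, we have $f_{c_0}(w_m)\ge1/C$.

Each $k_c/q^D$ is nondecreasing in $p$. Hence $w_m$ is $w_0q^{Dm}$ times a nondecreasing function, and

$$w_m(p\le t)\le\frac{\int_0^tw_0q^{Dm}\,dp}{\int_0^1w_0q^{Dm}\,dp}\le C(m+1)t.$$

It follows that $f_{c_1}(w_m)\ge t\,[f_{c_0}(w_m)-C(m+1)t]$. Taking $t$ to be a small multiple of $1/(m+1)$ gives $f_{c_1}(w_m)\ge1/(C(m+1))$.

Set $m_1=\lceil\Lambda^2/\epsilon\rceil$, which is smaller than $n_0$. For $m_1\le m\le n$, (10) gives $\rho_m^2=o(\epsilon)$, so (7) gives $f_{c_1}(w_m)\ge\epsilon/C$.

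If $i_c\ge1$, then $k_c\ge(pq^{D-1})^{i_c}$. Jensen's inequality yields $f_c(w_m)\ge f_{c_1}(w_m)^{i_c}$. Using (5), we conclude that for every $c$:

- if $m<m_1$, then $r_c(w_m)\le C\Lambda^{2D}$;
- if $m_1\le m\le n$, then $f_c(w_m)\ge\epsilon^{i_c}/C$ and $r_c(w_m)\le C$.

*Step 3: early updates.* For $m<m_1$, the polynomial $g_m$ has coefficients $O(\Lambda^{2D})$, and $g_m(0)\ge\hat f_{c_0}\ge1/2$. Put $\alpha_m=g_m'(0)/g_m(0)$. The function

$$\log g_m(p)-\log g_m(0)-\alpha_mp$$

is at most $C\Lambda^{2D}p^2$ on $[0,1]$, by $\log y\le y-1$. It is at least $-C\Lambda^{4D}\epsilon^2$ on $[0,M\epsilon]$, by Taylor expansion.

Applying (7) to $p\in V_1$ and $p^2\in V_2$ gives

$$\Big|\int p\,d(w_l-\tilde v)\Big|\le C\sqrt\epsilon\,\rho_l,\qquad \int p^2dw_l\le C(\epsilon^2+\rho_l^2).$$

The updates $m<m_1$ therefore contribute at most

$$C\Lambda^{4D+2}\big(\rho_l/\sqrt\epsilon+\epsilon+\rho_l^2/\epsilon\big)$$

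to (11). This is $o(1)$, because $\rho_l^2\le C\Lambda\epsilon^{a_0}$ and $a_0>1$.

*Step 4: later updates.* Let $m_1\le m<l$. By (6) and Step 2,

$$|r_c(w_m)-1|\le C\min\{1,\epsilon^{-i_c/2}\rho_m\}.$$

By (7), $|f_c(w_l)-f_c(\tilde v)|\le C(\epsilon^{i_c/2}\rho_l+\rho_l^2)$. Since $\sum_ck_c=1$ and $\rho_l\le\rho_m$,

$$\int(g_m-1)\,d(w_l-\tilde v)\le C\rho_m\rho_l.$$

On $p\le M\epsilon$, each record $c\ne c_0$ contributes at most $C\sqrt\epsilon\,\rho_m$ to $|g_m-1|$. The same holds for $c_0$, because (5) and (6) give

$$|\hat f_{c_0}-f_{c_0}(w_m)|\le\sum_{c\ne c_0}|\hat f_c-f_c(w_m)|\le C\sqrt\epsilon\,\rho_m.$$

Thus $\log g_m\ge g_m-1-C\epsilon\rho_m^2$ on the support of $\tilde v$, while $\log g_m\le g_m-1$ everywhere. By (10), these errors sum to at most $C\epsilon\Lambda=o(1)$.

Let $\bar\rho_l=l^{-1}\sum_{m<l}\rho_m$, so that $\bar\rho_l\ge\rho_l$. Substituting into (11), we obtain a constant $C_1$ such that

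$$
K_l\le2\eta+C_1\,l\,\bar\rho_l^{\,2}\qquad(n_0\le l\le n). \tag{12}
$$

*Step 5: a Lyapunov function.* Choose $C_2$ with $\ell(v)+\delta^2\le C_2\delta^2$, and define

$$Y_l=K_l-2\eta-C_2l\delta^2+\tfrac12\,l\,\bar\rho_l^{\,2}.$$

As in the telescoping proof of Hardy's inequality, we use

$$(l+1)\bar\rho_{l+1}^{\,2}=l\bar\rho_l^{\,2}+\rho_l^2-\frac l{l+1}(\bar\rho_l-\rho_l)^2.$$

Together with (9), this gives

$$Y_{l+1}-Y_l\le-\tfrac12\rho_l^2-\tfrac14(\bar\rho_l-\rho_l)^2\le-\tfrac16\bar\rho_l^{\,2}.$$

By (12), $Y_l\le(C_1+\frac12)l\bar\rho_l^{\,2}$. Hence $Y_{l+1}\le(1-\nu/l)Y_l$ with $\nu=1/(6C_1+3)$. By (10) and Cauchy–Schwarz, $Y_{n_0}\le C\Lambda$. Therefore

$$Y_n\le C\Lambda(n_0/n)^\nu=o(1),$$

and so

$$
\mathrm{KL}(\tilde v\|w_n)\le2\eta+o(1). \tag{13}
$$

Pinsker's inequality gives $\mathrm{TV}(w_n,G_J)\le\sqrt\eta+\eta+o(1)$. Since $\eta$ is arbitrary, the theorem follows. ∎

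### A.6 The last plateau and the collapse

Assume first that $J<b<J+1\le I$. By (5), $N\hat f_c<1$ when $i_c>J$, so these records are absent. For $i_c\le J$, we have $\hat f_c\asymp\epsilon^{i_c}$.

Let $\Psi=\sum_{i_c>J}k_c$. Its coefficient of $p^{J+1}$ counts the records with exactly $J+1$ events, so it is at least one. Choose $p_0$ such that $\Psi^{(J+1)}/(J+1)!\ge3/4$ on $[0,p_0]$.

**Lemma 9.** *Suppose $\rho^2=\rho(w)^2=o(\epsilon^J)$. Let $u=u^{\rm near}+w^{\rm far}$, where $u^{\rm near}$ is a positive measure on $p\le M\epsilon$, with $M$ fixed, that has the same moments of orders $0,\dots,J$ as $w^{\rm near}$. Then:*

*(i) $|r_c(u)-1|\le C\epsilon^{-i_c/2}\rho=o(1)$ for $i_c\le J$.*

*(ii) $\ell(u)\le\ell(w)+C\epsilon^{J+1}$.*

*(iii) If $u^{\rm near}$ is the quadrature rule of $w^{\rm near}$, with nodal polynomial $\omega_\epsilon(x)$, then*

$$\ell(w)-\ell(u)\ge\tfrac12\epsilon^{J+1}\int\omega_\epsilon\,dw^{\rm near}.$$

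*Proof.* Moment matching and Lemma 7(ii) give

$$|f_c(u)-f_c(w)|\le C\int p^{J+1}d(u^{\rm near}+w^{\rm near})\le C\rho^2.$$

Together with (6), this proves (i).

Consequently the coefficients of $F=1-g_u$ converge to those of $\Psi$, and

$$\tfrac12\le F^{(J+1)}/(J+1)!\le C\qquad\text{on }[0,p_0].$$

Since $-\log y\ge1-y$ and $\int g_u\,du=1$,

$$\ell(w)-\ell(u)\ge1-\int g_u\,dw=\int F\,d(w^{\rm near}-u^{\rm near}).$$

Subtracting a member of $\Pi_J$ from $F$ does not change the last integral. Subtracting the Taylor polynomial at zero leaves a remainder between $0$ and $Cp^{J+1}$, which proves (ii). Subtracting the Hermite interpolant at the roots of the nodal polynomial leaves a remainder that vanishes at the nodes and is at least $\frac12\epsilon^{J+1}\omega_\epsilon(p/\epsilon)$. This proves (iii). ∎

**Proof of Theorem 3(b).** Suppose $\ell(w)\le\min\ell+o(\epsilon^{J+1})$. By Lemma 8, this includes $w_n$ when $a>J+1$. Since $\min\ell\le\ell(\mathcal P_\epsilon)\le C/N$, Lemma 7 applies. The quadrature rule of $w^{\rm near}$ therefore exists, and its nodes converge to those of $Q_J$.

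Lemma 9(iii) gives $\int\omega_\epsilon\,dw^{\rm near}\to0$. Thus every weak limit point of $w$ is supported on the nodes of $Q_J$. It also lies in $\mathcal C_J$. There are $\lfloor J/2\rfloor+1\le J$ nodes, so the moments of orders $0,\dots,J-1$ determine the weights. The limit is $Q_J$. ∎

For the remaining parts we need one observation. Since $\int|\log(\tilde v/w)|\,d\tilde v\le\mathrm{KL}(\tilde v\|w)+2$, the bound (13) continues to hold for $\int\log(v'/w_n)\,dv'$ whenever $v'=(1+o(1))\tilde v$ uniformly.

**Proof of Theorem 3(a).** By Theorem 2, we may assume $a\ge b$. Take $n'=\lfloor\epsilon^{-a'}\rfloor$ with $J<a'<b$, and fix $\eta$ and $v^*$ as in Section A.5. Then (13) holds at time $n'$. By (10), $\rho_n^2\le\epsilon^{b+o(1)}$ and

$$
\rho_n\sum_{m<n'}\rho_m\le C\rho_n\sqrt{\Lambda n'}=o(1). \tag{14}
$$

Apply Lemma 9 with $w=w_n$, obtaining $u^{\rm near}$ by tilting $v^*$. This is possible by Lemma 7(ii). For $m\le n$, we have $\ell_m\ge\ell_n\ge\ell(u)-C\epsilon^{J+1}$. Summing (9) gives

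$$
\int\log\frac{w_n}{w_{n'}}\,d\tilde u\ge-Cn\epsilon^{J+1}=-o(1). \tag{15}
$$

We claim that the far part contributes at most $o(1)$ to this integral. Write

$$\log\frac{w_n}{w_{n'}}=\log\frac{w_n}{w_0}-\sum_{m<n'}\log g_m.$$

The ratio $w_n/w_0$ is a nonnegative polynomial of degree at most $Dn$ with bounded integral. By Markov's polynomial inequality, it is at most $Cn^2$. The far mass of $\tilde u$ is at most $C\rho_n$, by Lemma 7(ii) and the boundedness of $g_u$. The first term therefore contributes at most $C\rho_n\Lambda=o(1)$.

For $m<n'$ and $i_c\le J$, (6) and Lemma 9 give

$$\log\frac{f_c(w_m)}{f_c(u)}\le2\Big(\sqrt{f_c(w_m)/f_c(u)}-1\Big)\le C\epsilon^{-i_c/2}\rho_m.$$

Combining this with (8), the inequality $-g_u\log g_u\le1-g_u$, and Lemma 9(i) yields

$$-g_u\log g_m\le C\rho_m\sum_{i_c\le J}\epsilon^{-i_c/2}k_c+\Psi.$$

By (6), $\int\Psi\,dw_n\le C\rho_n^2$. By Lemma 7(ii), the integral of the right side against $w_n^{\rm far}$ is therefore at most $C\rho_m\rho_n$. Now (14) proves the claim.

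Thus (15) also holds with $\tilde u^{\rm near}$ in place of $\tilde u$. By Lemma 9(i), $\tilde u^{\rm near}/v^*\to1$ uniformly. The observation above, applied at time $n'$, gives

$$\int\log\frac{\tilde u}{w_n}\,d\tilde u^{\rm near}\le\int\log\frac{\tilde u}{w_{n'}}\,d\tilde u^{\rm near}+o(1)\le2\eta+o(1).$$

Normalize $\tilde u^{\rm near}$, whose mass tends to one, and apply Pinsker's inequality as before. ∎

**Proof of Theorem 3(c).** Now let $J=D$, and take $n'=\lfloor\epsilon^{-a'}\rfloor$ with $\kappa_D<a'<\min\{a,b\}$. By Lemma 7, an NPMLE $\hat w$ has $z_j(\hat w)\to\mu_j$ for all $j\le D$. Tilt $v^*$ to a distribution $u$ with exactly these values. Then $f_c(u)=f_c(\hat w)$ for all $c$, so $\ell(u)=\min\ell$.

As in Step 1, $\tilde u/v^*\to1$ uniformly. Hence $\mathrm{KL}(\tilde u\|w_{n'})\le2\eta+o(1)$. By (9), this divergence never increases with further iterations. Pinsker's inequality completes the proof. ∎

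### A.7 Timing regret

**Continuity of welfare.** Suppose $w\to G$ weakly and $\epsilon t\to s$. The cohort kernels and benefits converge locally uniformly to (3), so every cohort's mass and total benefit converge. By tightness, the mass with more than $k$ warnings is uniformly small for large $k$. Hence $W^t(w)\to\mathcal W_G(s)$.

This holds along every convergent sequence of rescaled dates. Optimal welfare therefore converges, and every limit point of $\epsilon\hat t$ maximizes $\mathcal W_G$.

**Proof of Theorem 4(a).** The knapsack duality used in [1] gives

$$\mathcal W_G(s)=\min_{0\le\lambda\le1}\ \max_{S\subseteq\mathbb N_0}\Big\{\lambda\beta+\int\big(1-e^{-(h-s)x}-\lambda\big)\sum_{k\in S}e^{-2sx}\frac{(sx)^k}{k!}\,dG\Big\}.$$

The integrand lies in $[-\lambda,1-\lambda]$. Thus $|\mathcal W_\pi-\mathcal W_{G_J}|\le\mathrm{TV}(\pi,G_J)$, which gives the bound. An exponential $\pi$ belongs to $\mathcal C_J$ and maximizes entropy among all laws with mean at most $\mu_1$. In that case $G_J=\pi$. ∎

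For part (b), the limit $\epsilon\to0$ has already been taken. We now let $L\to\infty$, with $\beta=e^{-L}$ and $h=L^{-2}$. Constants below do not depend on $L$.

**Lemma 10.** *Let $G$ have tail index $\theta$ with constant $\xi$. Suppose $s=s_L\in[0,h]$ satisfies $s/h\to y$ and $\log(1/s)/\log L\to\sigma\in[2,\infty]$. If $\sigma<\infty$, then*

$$\frac{\mathcal W_G(s)}{\xi\beta h\,(L/\log L)^\theta}\to\frac{1-y}{(\sigma+1-\theta)^\theta}.$$

*If $\sigma=\infty$, this ratio tends to zero when $\theta>0$, and has limit superior at most one when $\theta=0$.*

*Proof.* Put $\bar x_k=\mu_{k+1}(G)/\mu_k(G)$ and $A_k=s^k\mu_k(G)/k!$. The sequence $\bar x_k$ is nondecreasing by Cauchy–Schwarz, and $\bar x_k\le C(k+1)$.

Apply Jensen's inequality under the laws proportional to $x^kdG$ and $x^{k+1}dG$, and use $ze^{-z}\le1-e^{-z}\le z$. The mass of cohort $k$ lies between $e^{-2h\bar x_k}A_k$ and $A_k$. Its total benefit lies between $e^{-2h\bar x_{k+1}}(h-s)A_k\bar x_k$ and $(h-s)A_k\bar x_k$. Both exponential factors are $1-O(1/L)$ for $k\le L$.

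Take $k=\lfloor tL/\log L\rfloor$ for fixed $t>0$. Since $\log\mu_k(G)=\theta k\log k+O(k)$,

$$L^{-1}\log A_k\to-t(\sigma+1-\theta).$$

If $t(\sigma+1-\theta)<1$, cohort $k$ has mass greater than $\beta$. Treating only that cohort gives

$$\mathcal W_G(s)\ge(1-o(1))\,\beta(h-s)\bar x_k.$$

If $t(\sigma+1-\theta)>1$, then $A_k\bar x_k=o(\beta)$. Successive terms $A_i\bar x_i$ have ratio $s\bar x_{i+1}/(i+1)\le Cs$, so the cohorts above $k$ have total benefit $o(\beta h)$. Hence

$$\mathcal W_G(s)\le(1+o(1))\,\beta(h-s)\bar x_k+o(\beta h).$$

Let $t$ approach $1/(\sigma+1-\theta)$, or zero when $\sigma=\infty$, and use $\bar x_k\sim\xi k^\theta$. ∎

**Proof of Theorem 4(b).** Every sequence of dates has a subsequence on which $y$ and $\sigma$ exist. By Lemma 10, dates with $(y,\sigma)=(0,2)$, such as $h/\log L$, are asymptotically optimal for every tail index. When the index is positive, every sequence of maximizers must have $(y,\sigma)=(0,2)$.

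*Early stopping.* By Lemma 6, $G_J$ has density $\exp(-\alpha x^d+\text{lower-order terms})$ with $\alpha>0$ and $d\ge1$. Laplace's method gives $\bar x_k\sim(k/(\alpha d))^{1/d}$, so $G_J$ has positive tail index. Its maximizers therefore have $(y,\sigma)=(0,2)$, and their regret under $\pi$ tends to zero.

*Maximum likelihood.* Let $J=\lfloor b\rfloor$, and let $x_*>0$ be the largest node of $Q_J$. Fix $\sigma>2$, and put

$$s_0=L^{-\sigma},\qquad k=\Big\lfloor\frac{L}{(\sigma+2)\log L}\Big\rfloor.$$

The shape $Q_J$ has tail index zero. By the calculation in Lemma 10, its cohort $k$ has mass greater than $\beta$ at date $s_0$. All but a fraction $O(e^{-k/C})$ of that cohort has risk $x_*$. Hence

$$\mathcal W_{Q_J}(s_0)\ge\beta\big(1-e^{-(h-s_0)x_*}\big)-C\beta e^{-k/C}.$$

At every date, $\mathcal W_{Q_J}(s)\le\beta(1-e^{-(h-s)x_*})$. Every maximizer thus satisfies

$$s\le s_0+Ce^{-k/C}\le2L^{-\sigma}$$

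for large $L$. Since $\sigma$ was arbitrary, $\log(1/s)/\log L\to\infty$. When $\theta>0$, Lemma 10 shows that the regret of these dates under $\pi$ tends to one.

*Bootstrap procedures.* A bootstrap frequency has mean $f_c(\mathcal P_\epsilon)$ and variance at most $2f_c(\mathcal P_\epsilon)/N$. It therefore satisfies (5) with arbitrarily high probability, and every bootstrap NPMLE converges to $Q_J$. Both averaged welfare curves converge to positive multiples of $\mathcal W_{Q_J}$, so the preceding conclusion applies to them.

Finally, fix $L$ large enough that all maximizers of the relevant limit curves meet the claimed bounds with $\eta/2$ in place of $\eta$. Theorems 2 and 3 and the continuity of welfare transfer these bounds to the fitted procedures as $\epsilon\to0$. ∎
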